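# A Recursive Bayesian Cramér-Rao Bound for Nonlinear Filtering and Cognitive Tracking, Tight at Small Noise up to Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior Cramér-Rao bound (PCRB) is the standard benchmark for nonlinear filters and a common criterion for sensor management. It averages the Fisher information over trajectories before inverting it, so it can remain far below the minimum mean-squared error (MMSE) however weak the noise is. Averaging after the inversion does not give a lower bound. We show that it does after an explicit diagonal loading and scaling, neither of which depends on the time horizon. The resulting bound is the expectation of a Riccati recursion along the true trajectory. It holds at every noise level, without stability or observability assumptions, in two classes of models with nonsingular Gaussian process noise: nonlinear models with Gaussian measurement noise and bounded second derivatives, under arbitrary feedback; and linear dynamics with smooth measurement likelihoods whose Fisher information is Lipschitz.

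For small noise and bounded derivatives, we determine the gap to the MMSE uniformly in time after a burn-in. It is at most the part of the error that any given filter owes to outliers. Equality holds for the optimal filter if the normalized Riccati solution is uniformly integrable. In particular, the bound is asymptotically attained in uniformly observable Gaussian models. For a Gaussian sensor with finitely many modes, one of them uniformly observable, it also yields the small-noise limit of the best long-run error over all causal scheduling policies.

## I. Introduction

Lower bounds on the mean-squared error (MSE) tell a designer how far an estimator is from the optimum, and which sensor or waveform to choose. They matter most in nonlinear filtering, where the optimal estimator can rarely be computed. The usual tool there is the PCRB of Tichavský, Muravchik and Nehorai [1], a recursive form of the Bayesian Cramér-Rao bound (BCRB) [2], [3]. It is used for sensor management [4], cognitive radar [5], and the analysis of joint tracking and communication [6].

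The BCRB is in general not asymptotically attainable when the Fisher information depends on the parameter. In regular static problems, the asymptotic MSE is the expected Cramér-Rao bound (ECRB), which is not itself a lower bound. Weighted BCRBs [7]–[9] resolve this difficulty. Aharon and Tabrikian [10] used an inverse information matrix as the weight, and obtained a closed-form asymptotically tight BCRB (AT-BCRB). The best weight solves a differential equation [11], as does the optimal bias in the related bound of [12]. For a static parameter and adaptive measurements, asymptotic bounds and optimality results are given in [13], [14].

The tightness results in these works keep the number of unknowns fixed. In filtering, the unknown is a trajectory whose length grows without limit, and the sensor may react to its own data. Existing recursive alternatives to the PCRB address this only in part. Bounds evaluated along a fixed trajectory [15], [16] require unbiasedness or a known bias. The conditional PCRB [17] and the tighter BCRB of [18] require expectations under the posterior distribution. Small-noise efficiency of the extended Kalman filter is known in continuous time under additional hypotheses [19], but it does not supply an explicit bound at a given noise level.

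This paper makes the following contributions.

- We show that diagonal loading turns the ECRB into a valid bound when the information matrix is positive semidefinite and Lipschitz (Proposition 2).
- For Models A and B below, we obtain a recursive bound, the AT-PCRB, whose loading does not depend on the horizon. In Model A it holds under any feedback policy (Theorem 3).
- In the small-noise regime, we prove that only outliers can separate this bound from the MMSE, uniformly in time after a burn-in. No observability or filter stability is assumed (Theorem 4).
- For finitely many sensor modes, one of which is uniformly observable, we determine the small-noise performance limit of cognitive tracking (Theorem 6).

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The last is also applied to arrays of derivatives. The Jacobian is denoted by $D$, and $\|z\|_{L^2}=(E|z|^2)^{1/2}$. The expectation of $Z$ on an event $\mathcal E$ is $E[Z;\mathcal E]$. Matrix inequalities refer to quadratic forms, and $x_{j:k}=(x_j,\dots,x_k)$. The letters $c$ and $C$ denote positive constants that may change between lines.

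Section II presents the models and the weighted BCRB. Section III derives the proposed bound and studies its attainability. Section IV treats cognitive tracking, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Background and Motivation

### A. Models

The state $x_k\in\mathbb R^d$ evolves according to

$$x_k=f_k(x_{k-1})+Q_k^{1/2}u_k,\qquad Q_k\succ0,\quad k\ge1,\tag{1}$$

where the $u_k$ are independent standard Gaussian vectors. The pair $(x_0,y_0)$ has an arbitrary law and is independent of all noise variables. The initial observation $y_0$ contains any side information and any randomization used by the system. We consider two models.

**Model A (nonlinear, Gaussian, closed loop).** The measurements are

$$y_k=h_k(x_k)+R_k^{1/2}v_k,\qquad R_k\succ0,\tag{2}$$

with independent standard Gaussian $v_k$, independent of the process noise. The quantities $f_k,h_k,Q_k,R_k$ may depend measurably on $y_{0:k-1}$. This allows control of both the sensor and the state. The maps $f_k,h_k$ are $C^2$, and a constant $K$ satisfies

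$$\|R_k^{-1/2}D^2h_k(x)\|_F^2+\|Q_{k+1}^{-1/2}D^2f_{k+1}(x)\|_F^2\le K^2\tag{3}$$

for all $k$, $x$ and histories. Put $F_k=Df_k(x_{k-1})$, $H_k=Dh_k(x_k)$ and $Y_k=H_k^TR_k^{-1}H_k$.

**Model B (linear dynamics, general measurements).** Here $f_k(x)=F_kx$, and $F_k,Q_k$ are deterministic. Given the states and $y_0$, the measurements are independent, with positive densities $p_k(y_k|x_k)$ that are $C^2$ in $x_k$. The Hessian of $\log p_k(y_k|x_k)$ is integrable on each event $\{|x_k|\le t\}$. The conditional Fisher information $Y_k(x)=-E[\nabla^2\log p_k\,|\,x_k=x]\succeq0$ is Lipschitz, and a constant $L>0$ satisfies

$$\|D_x(Y_k(x)\xi)\|_F\le L|\xi|\quad\text{for all }k,\ \xi\text{ and almost all }x.\tag{4}$$

We abbreviate $Y_k=Y_k(x_k)$.

### B. PCRB Tightness

Fix a horizon $n$. The information matrix $G^0$ along the trajectory is defined by

$$\xi^TG^0\xi=\sum_{k=1}^n\Big(|Q_k^{-1/2}(\xi_k-F_k\xi_{k-1})|^2+\xi_k^TY_k\xi_k\Big),\qquad \xi_0=0.$$

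For loadings $\lambda_k\ge0$, let

$$G=G^0+\operatorname{diag}(\lambda_1I,\dots,\lambda_nI).\tag{5}$$

This block-tridiagonal matrix is the posterior precision of a linear Gaussian chain with measurement information $Y_k+\lambda_kI$. Hence, the last diagonal block of $G^{-1}$ is the Kalman covariance $P_n$ given by

$$P_k=\Big[(F_kP_{k-1}F_k^T+Q_k)^{-1}+Y_k+\lambda_kI\Big]^{-1},\qquad P_0=0.\tag{6}$$

With $x_0$ revealed to the filter, the PCRB is the last block of $(E[G^0])^{-1}$. By Jensen's inequality,

$$\mathrm{PCRB}_n=\big[(E[G^0])^{-1}\big]_{nn}\preceq E\big[(G^0)^{-1}\big]_{nn}.\tag{7}$$

The right side is the filtering analogue of the ECRB. Section V shows that the left side can be below the MMSE, and the right side above it, by arbitrarily large factors.

### C. Weighted BCRB

Let $\theta\in\mathbb R^M$ have posterior density $e^{-V(\theta,y)}$ given an observation $y$, with $V$ of class $C^2$ in $\theta$. Assume that $\nabla^2V$ is integrable on each event $\{|\theta|\le t\}$, and put $J(\theta)=E[\nabla^2V|\theta]$. In a regular model, $J$ is the conditional Fisher information plus the Hessian of the negative log-prior.

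**Lemma 1 (Weighted BCRB).** *Let $b\in\mathbb R^M$ and $\gamma>0$. Let $w:\mathbb R^M\to\mathbb R^M$ be locally Lipschitz, with $w$ and $(Dw)w$ bounded. Suppose that almost everywhere*

$$w^TJw+\operatorname{tr}(Dw\,Dw)\le\gamma\,b^Tw.\tag{8}$$

*Put $\psi=w^T\nabla V-\operatorname{div}w$. For every $g(y)$ with $E(b^T\theta-g)^2<\infty$,*

$$E[\psi^2]\le\gamma E[b^Tw],\qquad E[(b^T\theta-g)\psi]=E[b^Tw].\tag{9}$$

*Consequently, $E(b^T\theta-g)^2\ge E[b^Tw]/\gamma$.*

*Proof.* See Appendix A. ∎

The auxiliary function $\psi$ is that of [8]–[10]. Its second moment is computed by a classical identity, familiar from the Skorokhod integral [20].

The natural weight $w=J^{-1}b$ leads to the ECRB, apart from the term $\operatorname{tr}(Dw\,Dw)$. In filtering, this term couples all pairs of times and grows where the system is weakly observable. The next section removes it.

## III. The Proposed Bound

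### A. Loaded ECRB

Loading the weight has two effects. It limits $Dw$, and it creates slack in the first term of (8). At a suitable level, the slack pays for the entire derivative term.

**Proposition 2 (Loaded ECRB).** *In the setting of Section II-C, suppose that $J\succeq0$ is Lipschitz, with $\|D_\theta(J\xi)\|_F\le L|\xi|$ for all $\xi$ and some $L>0$. Then every estimator satisfies*

$$E[(\hat\theta-\theta)(\hat\theta-\theta)^T]\succeq E\big[(J(\theta)+L^{2/3}I)^{-1}\big].\tag{10}$$

*Proof.* Put $\lambda=L^{2/3}$ and $w=(J+\lambda I)^{-1}b$. Then $|w|\le|b|/\lambda$ and

$$Dw=-(J+\lambda I)^{-1}D_\theta(J\xi)\big|_{\xi=w}.$$

Therefore,

$$\operatorname{tr}(Dw\,Dw)\le\|Dw\|_F^2\le L^2\lambda^{-2}|w|^2=\lambda|w|^2.\tag{11}$$

Since $w^TJw+\lambda|w|^2=b^Tw$, Lemma 1 applies with $\gamma=1$, for every $b$. ∎

For a Gaussian prior and $N_s$ independent samples, the data information and $L$ grow like $N_s$, while the loading grows like $N_s^{2/3}$. If the ECRB is finite, (10) is therefore asymptotically equal to it, by monotone convergence.

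### B. AT-PCRB

In a state-space model, each nonlinearity involves a single state. As a result, the loading needed for a whole trajectory is that needed for one time step.

**Theorem 3 (AT-PCRB).** *Run the recursion (6) along the true trajectory with the following choices.*

*In Model A, take any $\delta>0$ and set*

$$\lambda_k=\delta+K\sqrt{|v_k|^2+|u_{k+1}|^2},\qquad\gamma=1+5K^2/\delta^2.\tag{12}$$

*In Model B, set $\lambda_k=L^{2/3}$ and $\gamma=1$.*

*Then, for every $n$ and every estimator $\hat x_n(y_{0:n})$,*

$$E[(\hat x_n-x_n)(\hat x_n-x_n)^T]\succeq B_n\triangleq\gamma^{-1}E[P_n].\tag{13}$$

*In Model A, (13) also holds with both expectations conditioned on $y_{0:n}$.*

*Proof.* In Model B, take $\theta=x_{1:n}$ and the observation $(x_0,y_{0:n})$. Then $J=G^0$, which is a constant matrix plus $\operatorname{diag}(Y_k(x_k))$. Thus $D_\theta(J\xi)$ is block diagonal, and its squared Frobenius norm is at most $L^2\sum_k|\xi_k|^2$. The last block of (10) gives (13). Model A is treated in Appendix B. ∎

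To evaluate $B_n$, one simulates the system, runs (6) along each sample path, and averages. No posterior distribution and no derivative of an inverse matrix is needed. If $K=0$, letting $\delta\to0$ recovers the Kalman covariance with known $x_0$.

The conditional form of (13) is a counterpart of the Brascamp–Lieb inequality [21]. That inequality bounds the covariance of a strictly log-concave density from above by its mean inverse Hessian. Here, the mean inverse of a loaded Gauss–Newton matrix bounds it from below, and log-concavity is not required.

### C. Attainability of the Proposed Bound

Consider a family of models indexed by $\varepsilon\to0$. The feedback policy and the law of $(x_0,y_0)$ may depend on $\varepsilon$, with $E|x_0|^2<\infty$. The *small-noise regime* is defined by the following conditions. All bounds in them are uniform in $\varepsilon$, time, state and history.

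- **C1)** $Q_k=\varepsilon^2\bar Q_k$, and $\bar Q_k$, $\bar Q_k^{-1}$ and $Df_k$ are bounded.
- **C2)** In Model A, $R_k=\varepsilon^2\bar R_k$, and $\bar R_k$, $\bar R_k^{-1}$, $Dh_k$, $D^2h_k$ and $D^2f_k$ are bounded. We take $K=K_0/\varepsilon$, with a constant $K_0$ for which (3) holds, and $\delta=\varepsilon^{-4/3}$.
- **C3)** In Model B, $y_k$ consists of $\varepsilon^{-2}$ conditionally independent, identically distributed snapshots, and $L=L_0/\varepsilon^2$. The log-likelihood $l$ of one snapshot is $C^3$ and has a zero-mean score. The following quantity is bounded:

$$E\Big[|\nabla l(x)|^4+\|\nabla^2l(x)\|^2+\sup_{|x'-x|\le1}\|\nabla^3l(x')\|_F\;\Big|\;x_k=x\Big].$$

In both models, $\gamma\to1$ and $\varepsilon^2\lambda_k\to0$ in probability.

Fix any burn-in time $n_0(\varepsilon)\ge0$. We write $\operatorname{Lim}$ for the upper limit as $\varepsilon\to0$ and $n-n_0(\varepsilon)\to\infty$ at arbitrary relative rates. In particular, $n$ may be arbitrarily large compared with $1/\varepsilon$. Let $\mathrm{MMSE}_n$ be the error covariance of the conditional mean, and define the normalized gap

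$$\Gamma=\operatorname{Lim}\ \varepsilon^{-2}\operatorname{tr}(\mathrm{MMSE}_n-B_n)\ge0.$$

For a family of filters $\tilde x_n(y_{0:n})$, put $z_n=(\tilde x_n-x_n)/\varepsilon$. Also put $p_n=\operatorname{tr}P_n/\varepsilon^2$. Define

$$\Omega(\tilde x)=\lim_{s\to\infty}\operatorname{Lim}E\big[|z_n|^2;\,|z_n|>s\big],\qquad
\Omega_P=\lim_{s\to\infty}\operatorname{Lim}E[p_n;\,p_n>s].$$

Thus $\Omega(\tilde x)$ is the part of the normalized MSE caused by errors much larger than the noise, such as losses of track. The condition $\Omega_P=0$ means that $p_n$ is asymptotically uniformly integrable. Let $\Omega_*$ denote the value of $\Omega$ for the conditional mean.

**Theorem 4 (The gap is due to outliers).** *In the small-noise regime of Model A or B, every family of filters satisfies*

$$\Gamma\le\Omega(\tilde x).\tag{14}$$

*Conversely,*

$$\Omega_*\le\Gamma+\Omega_P.\tag{15}$$

*In particular, $\Gamma=\Omega_*$ whenever $\Omega_P=0$.*

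*Proof.* See Appendix C. ∎

To prove tightness, it therefore suffices to exhibit one filter whose normalized error has a bounded moment of some order above two. That filter may be inefficient by any constant factor. No assumption on filter stability is needed, because the validity of (13) already forces the linearized system to forget its past.

Call a pair $(f,h)$ *uniformly observable* if, for some $\ell$ and $c_0>0$, the map $\mathcal O(x)=(h(x),h(f(x)),\dots,h(f^{\ell-1}(x)))$ satisfies

$$|\mathcal O(x)-\mathcal O(x')|\ge c_0|x-x'|\quad\text{for all }x,x'.\tag{16}$$

**Corollary 5 (Asymptotic attainability).** *In the small-noise regime of Model A, suppose that $(f_k,h_k)=(f,h)$ is a fixed uniformly observable pair. Then $\Gamma=0$, with $n_0=0$.*

*Proof.* Let $x'$ minimize $|\mathcal O(x')-y_{n-\ell+1:n}|$, and set $\tilde x_n=f^{\ell-1}(x')$. Put $Z=\sum_{k=n-\ell+1}^n(|u_k|+|v_k|)$. Since $f$ and $h$ are Lipschitz, the residual at the true state $x_{n-\ell+1}$ is at most $C\varepsilon Z$. By (16), $|x'-x_{n-\ell+1}|\le C\varepsilon Z$. Hence $|z_n|\le CZ$ and $\Omega(\tilde x)=0$. Now apply (14). ∎

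The dynamics in Corollary 5 may be unstable or chaotic.

## IV. Extension to Cognitive Tracking

Consider the small-noise regime of Model A with fixed $f$ and $\bar Q$. At each step, the sensor uses $y_{0:k-1}$ to choose a mode $a_k$ from a finite set. Then $h_k=h(\cdot,a_k)$ and $\bar R_k=\bar R(a_k)$. The state trajectory and the loadings (12) do not depend on these choices. Define

$$\mathrm{CB}_N=\frac1{\gamma N}\,E\Big[\min_{a_1,\dots,a_N}\sum_{n=1}^N\operatorname{tr}P_n\Big].\tag{17}$$

The minimum is inside the expectation. It describes a scheduler that knows the entire trajectory, including its future, and minimizes the cost of the recursion (6).

**Theorem 6 (Limit of cognitive tracking).** *In this setting, every causal policy and every filter satisfy*

$$\frac1N\sum_{n=1}^NE|\hat x_n-x_n|^2\ge\mathrm{CB}_N\tag{18}$$

*for all $N$ and $\varepsilon$. Suppose, in addition, that $(f,h(\cdot,a^\circ))$ is uniformly observable for one mode $a^\circ$. Then, for every $\tau>0$, there is a causal policy for which*

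$$\limsup_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \varepsilon^{-2}\Big(\frac1N\sum_{n=1}^N\operatorname{tr}\mathrm{MMSE}_n-\mathrm{CB}_N\Big)\le\tau.\tag{19}$$

*Proof.* On each sample path, the cost of the realized schedule is at least the minimum in (17). Thus (18) follows from Theorem 3. For (19), see Appendix D. ∎

The other modes may be ambiguous, or informative only in a narrow region of the state space. The theorem reduces a partially observed stochastic control problem, to first order, to deterministic scheduling of a Riccati recursion. The policy in the proof plans along the predicted trajectory and returns periodically to $a^\circ$.

## V. Examples

### A. Tracking Through a Nonlinear Sensor

Let $0\le\beta<1$, let $x_0$ be uniform on $[0,2\pi)$, and consider

$$x_k=x_{k-1}+\varepsilon u_k,\qquad y_k=x_k+\beta\sin x_k+\varepsilon v_k.$$

This system satisfies (16) with $\ell=1$, and $x_k$ is uniform modulo $2\pi$. The normalized information is $j(x)=(1+\beta\cos x)^2$. For constant $j$, the normalized recursion $p\mapsto(p+1)/(1+j(p+1))$ has the fixed point

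$$\phi(j)=\sqrt{1/4+1/j}-1/2.$$

For $j\ge(1-\beta)^2$, these maps are uniformly bounded and uniformly contracting on $p\ge0$. Over any fixed window ending at $n$, $j(x_k)+\varepsilon^2\lambda_k-j(x_n)\to0$ in probability. Hence $p_n-\phi(j(x_n))\to0$ in mean. Corollary 5 then gives, as $\varepsilon\to0$ and $n\to\infty$,

$$\frac{\mathrm{MMSE}_n}{\varepsilon^2},\ \frac{B_n}{\varepsilon^2}\ \longrightarrow\ \frac1{2\pi}\int_0^{2\pi}\phi(j(x))\,dx\ \ge\ \frac1{\sqrt{1-\beta^2}}-\frac12.$$

The normalized PCRB tends to $\phi(E[j])=\phi(1+\beta^2/2)$. The ratio of the two limits is unbounded as $\beta\to1$.

The PCRB also ranks sensors incorrectly in this example. The linear sensor, $\beta=0$, has normalized MMSE $0.618$. For $\beta=0.9$, the PCRB is $0.481$, which suggests an improvement. The actual limiting MMSE exceeds $1.79$.

Now let the sensor choose between the modes $x\pm\beta\sin x$. The scalar recursion decreases with the information, so the minimum in (17) selects the more informative mode at each step. By Theorem 6, the best normalized long-run MSE over all causal policies tends to

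$$\frac1{2\pi}\int_0^{2\pi}\phi\big((1+\beta|\cos x|)^2\big)\,dx.$$

### B. Nearly Vanishing Fisher Information

Take Model A with one step, $x\sim\mathcal N(0,1)$, and

$$y=h(x)+\varepsilon v,\qquad h(x)=\tfrac12x\sqrt{x^2+\varepsilon^2}.$$

Here $|h''|\le1$, so we may take $K=1/\varepsilon$. Moreover, $\frac12\sqrt{x^2+\varepsilon^2}\le h'(x)\le\sqrt{x^2+\varepsilon^2}$.

It follows that $|h(x)-h(x')|\ge|x-x'|(|x|+|x'|)/8$. The squared error of $h^{-1}(y)$ is thus at most $\min(8\varepsilon|v|,\,64\varepsilon^2v^2/x^2)$, whose mean is $O(\varepsilon^{3/2})$.

With $\delta=K$, we have $\gamma=6$, and $P_1\ge c\varepsilon$ on the event $\{|x|\le\sqrt\varepsilon,\ v^2+u_2^2\le1\}$. This event has probability of order $\sqrt\varepsilon$. Both $B_1$ and the MMSE are therefore of exact order $\varepsilon^{3/2}$.

The BCRB is of order $\varepsilon^2$. The AT-BCRB of [10] uses the weight $w=(h'^2/\varepsilon^2+x^2)^{-1}$ and is at most $(Ew)^2/E(w'-xw)^2$. Here $Ew=O(\varepsilon)$. Since $w(0)=4$ and $w(\varepsilon)\le8/9$, the denominator is at least $c/\varepsilon$. That bound is thus $O(\varepsilon^3)$.

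Finally, a constant loading $\lambda\le1/\varepsilon$ gives $E[P_1]\ge c\varepsilon/\sqrt{2+\lambda}$. If $\lambda=o(K)$, and in particular without loading, this exceeds the MMSE by an unbounded factor. Hence a loading of order $K$ is necessary for (13) to hold with a bounded $\gamma$.

## VI. Conclusion

With diagonal loading, the mean Riccati covariance along the true trajectory gives a Bayesian lower bound at every horizon in Models A and B. In the small-noise regime, after a burn-in, only outliers separate it from the MMSE. Under the assumptions of Theorem 6, it also determines the best performance of a cognitive tracker.

The results require nonsingular process noise and the global derivative bound (3) or (4). At large noise, the proposed bound need not exceed the PCRB. It also treats $x_0$ as known, so it does not describe acquisition from a diffuse $x_0$.

## Appendix A: Proof of Lemma 1

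For a compactly supported Lipschitz field $q$, put $\psi_q=q^T\nabla V-\operatorname{div}q$. Integration by parts gives, for every $\varphi\in C^1$,

$$E[\varphi\,\psi_q|y]=E[q^T\nabla\varphi|y].\tag{20}$$

If $q$ is smooth, then $\operatorname{div}((Dq)q)=\operatorname{tr}(Dq\,Dq)+q^T\nabla\operatorname{div}q$. Therefore,

$$q^T\nabla\psi_q=q^T\nabla^2V\,q+\operatorname{tr}(Dq\,Dq)+\psi_{(Dq)q}.$$

The last term has zero conditional mean, by (20) with $\varphi=1$. Taking $\varphi=\psi_q$ in (20) yields

$$E[\psi_q^2|y]=E[q^T\nabla^2V\,q+\operatorname{tr}(Dq\,Dq)\,|\,y].\tag{21}$$

Mollification extends (21) to compactly supported Lipschitz fields.

Let $\chi_t(\theta)=\chi(\theta/t)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one near the origin. For $q=\chi_tw$,

$$\operatorname{tr}(Dq\,Dq)=\chi_t^2\operatorname{tr}(Dw\,Dw)+2\chi_t\nabla\chi_t^T(Dw)w+(w^T\nabla\chi_t)^2.$$

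The last two terms are uniformly $O(1/t)$. Average (21), condition its right side on $\theta$, and use (8). This gives

$$E[\psi_q^2]\le\gamma E[\chi_t^2\,b^Tw]+O(1/t).$$

Fatou's lemma proves the first part of (9). It follows that $\psi_q=\chi_t\psi-w^T\nabla\chi_t\to\psi$ in $L^2$. The second part follows from (20) with $\varphi=b^T\theta-g(y)$. Expanding $E(b^T\theta-g-\psi/\gamma)^2\ge0$ proves the last assertion. ∎

## Appendix B: Proof of Theorem 3 for Model A

Condition on $x_0$, $y_{0:n}$ and $u_{n+1}$. This fixes $f_k,h_k,Q_k,R_k$ for $k\le n$, whatever the policy is. The conditional density of $\theta=x_{1:n}$ is proportional to $e^{-|r(\theta)|^2/2}$, where $r$ collects the residuals

$$u_k(\theta)=Q_k^{-1/2}(x_k-f_k(x_{k-1})),\qquad v_k(\theta)=R_k^{-1/2}(y_k-h_k(x_k)),\qquad1\le k\le n.$$

At the true trajectory, these are the noise variables. We apply Lemma 1 to this conditional law with no further observation, so that $J=\nabla^2V$.

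Group the residuals as $r_{[0]}=u_1$, $r_{[k]}=(v_k,u_{k+1})$ for $1\le k<n$, and $r_{[n]}=v_n$. The group $r_{[0]}$ is affine. For a scalar component $r_\alpha$ of group $k\ge1$, the Hessian $\nabla^2r_\alpha$ is supported on the $(k,k)$ block. By (3),

$$\sum_{\alpha\in[k]}\|\nabla^2r_\alpha\|_F^2\le K^2.\tag{22}$$

Let $A=Dr$. Then $A^TA=G^0$. By (22) and (12),

$$\nabla^2V=A^TA+\sum_\alpha r_\alpha\nabla^2r_\alpha\preceq A^TA+\operatorname{diag}(K|r_{[k]}|I)\preceq G.\tag{23}$$

Also, $G\succeq A^TA+\delta I$, so

$$\|G^{-1/2}\|\le\delta^{-1/2},\qquad\|AG^{-1/2}\|\le1.\tag{24}$$

Set $w=G^{-1}b$, which is locally Lipschitz. Almost everywhere, $\nabla\lambda_k=KA^T\nu_k$, where $\nu_k$ is supported on group $k$ and $|\nu_k|\le1$. Let $w^{(k)}$ be $w$ with all blocks except the $k$th set to zero. Differentiating $Gw=b$ gives

$$Dw=-G^{-1}(A^TS_1+S_2+S_3A).\tag{25}$$

Here $S_1$ has rows $w^T\nabla^2r_\alpha$, and

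$$S_2=\sum_\alpha(Aw)_\alpha\nabla^2r_\alpha,\qquad S_3=K\sum_kw^{(k)}\nu_k^T.$$

In each of these three matrices, different times occupy disjoint blocks. Summing the squared block norms and using (22), we obtain

$$\|S_1\|_F\le K|w|,\qquad\|S_2\|_F\le K|Aw|,\qquad\|S_3\|_F\le K|w|.\tag{26}$$

These estimates do not involve $n$.

Put $X=G^{1/2}(Dw)G^{-1/2}$. By (24)–(26) and the Cauchy–Schwarz inequality,

$$\|X\|_F^2\le\frac{K^2}{\delta^2}\big(2\sqrt\delta\,|w|+|Aw|\big)^2\le\frac{5K^2}{\delta^2}\big(\delta|w|^2+|Aw|^2\big)\le\frac{5K^2}{\delta^2}\,b^Tw.\tag{27}$$

Since $\operatorname{tr}(Dw\,Dw)=\operatorname{tr}X^2\le\|X\|_F^2$, inequalities (23) and (27) prove (8) with $\gamma$ as in (12).

Finally, (24) gives $|w|\le|b|/\delta$, $|Aw|\le|b|/\sqrt\delta$ and $\|G^{-1}A^T\|\le\delta^{-1/2}$. By (25) and (26), $(Dw)w$ is bounded. Lemma 1 therefore applies. Choose $b$ supported on the last block, and average over $x_0$ and $u_{n+1}$ given $y_{0:n}$. This proves the conditional form of (13), and hence (13). ∎

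## Appendix C: Proof of Theorem 4

We may assume that the right side of the inequality being proved is finite. For (15), take $\tilde x$ to be the conditional mean. In either case, $\operatorname{Lim}E|z_n|^2<\infty$. By Theorem 3, $\operatorname{Lim}E[p_n]<\infty$ as well.

Fix an integer $T$ and a sequence of pairs $(\varepsilon,n)$ with $\varepsilon\to0$ and $n-n_0\to\infty$. The symbols $o(1)$, $o_P$ and $O_P$ refer to this sequence. Eventually,

$$E|z_k|^2\le C,\qquad E[p_k]\le C,\qquad n-T\le k\le n.\tag{28}$$

Constants do not depend on the sequence, and they depend on $T$ only when so marked.

**Step 1: the linearized chain forgets its past.** Freeze the random matrix $G$ of horizon $n$, and let $\xi\sim\mathcal N(0,G^{-1})$. Since $G$ is block tridiagonal, $E[\xi_n|\xi_{1:m}]=\Phi_m\xi_m$ for some matrix $\Phi_m$. The martingale decomposition of $\xi_n$ gives

$$P_n=\sum_{m=1}^n\Phi_m\operatorname{Cov}(\xi_m|\xi_{1:m-1})\Phi_m^T\succeq\sum_{m=1}^n\Phi_m(G_{mm})^{-1}\Phi_m^T.\tag{29}$$

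The inequality holds because $(G_{mm})^{-1}$ is the covariance of $\xi_m$ given all the other blocks.

By C1–C3, the event $\mathcal E_m=\{\varepsilon^2\|G_{mm}\|\le C\}$ has probability $1-o(1)$, uniformly in $m$. From (28) and (29), $\sum_mE[\|\Phi_m\|_F^2;\mathcal E_m]\le C$. Hence there is a nonrandom $m\in[n-T,n-1]$ with $E[\|\Phi_m\|_F^2;\mathcal E_m]\le C/T$. Fix this $m$.

For $\eta>0$ and $Z=|z_m|$ or $Z=\sqrt{p_m}$, the Cauchy–Schwarz and Markov inequalities give

$$\Pr(\|\Phi_m\|Z>\eta)\le\alpha+o(1),\qquad\alpha=\frac{C}{\eta\sqrt T}.\tag{30}$$

Let $G_>$ be the principal submatrix of $G$ for times $m+1,\dots,n$. Let $\tilde G$ be the part of block column $m$ in these rows. Gaussian conditioning shows that $\Phi_m$ is the last block of $-G_>^{-1}\tilde G$. With $P^\circ=[G_>^{-1}]_{nn}$, it also gives

$$0\preceq P_n-P^\circ=\Phi_m\operatorname{Cov}(\xi_m)\Phi_m^T\preceq\Phi_mP_m\Phi_m^T.\tag{31}$$

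The last inequality holds because a smoothing covariance does not exceed the filtering covariance.

**Step 2: an estimator whose error is close to the auxiliary function.** Let $\theta=x_{m+1:n}$, and let $V$ be its negative log-density given $(x_{0:m},y_{0:n})$. The gradient $\nabla_\theta V$ is a function of $x_{m:n}$ and the data. We use three facts.

(i) We have $\varepsilon^2G_>\succeq c_TI$, and both $\varepsilon^2G_>$ and $\varepsilon^2\tilde G$ are $O_P(1)$. For the lower bound, note that the Jacobian of the process residuals with respect to $\theta$ is block lower bidiagonal. By C1, its inverse has norm at most $C_T\varepsilon$.

(ii) At the true trajectory, $E|\varepsilon\nabla_\theta V|^4\le C_T$. In Model A, $\varepsilon|\nabla_\theta V|$ is at most a constant times the norm of the noise in the window. In Model B, the additional terms are normalized sums of independent zero-mean scores with bounded fourth moments.

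(iii) For each fixed $s$, the Jacobian of $\nabla_\theta V$ with respect to $(x_m,\theta)$ equals $[\tilde G,\ G_>]+o_P(\varepsilon^{-2})$, uniformly within distance $s\varepsilon$ of the true $x_{m:n}$. In Model A, the residual Jacobian is $O(1/\varepsilon)$ and changes by $O(1)$ in this ball, while the term $\sum r_\alpha\nabla^2r_\alpha$ is $O_P(1/\varepsilon)$. In Model B, the observed information differs from its conditional mean by $O_P(1/\varepsilon)$. By C3, it changes by $O_P(1/\varepsilon)$ in the ball. In both models, the loading is $o_P(\varepsilon^{-2})$.

Following Le Cam's one-step method [22], take a Newton step from the preliminary estimates:

$$\hat\theta=\tilde x_{m+1:n}-[\nabla_\theta^2V(\tilde x_{m:n})]^{-1}\nabla_\theta V(\tilde x_{m:n}).$$

Omit the correction if the Hessian is singular. This estimator is a function of $y_{0:n}$. By (28), $\tilde x_{m:n}-x_{m:n}=O_P(\varepsilon)$. Taylor's formula and (i)–(iii) give

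$$\hat\theta-\theta=-G_>^{-1}\nabla_\theta V-G_>^{-1}\tilde G(\tilde x_m-x_m)+o_P(\varepsilon).\tag{32}$$

Let $b_i$ select the $i$th coordinate of $x_n$. Put $w_i=G_>^{-1}b_i$ and $\psi_i=w_i^T\nabla_\theta V-\operatorname{div}_\theta w_i$, and write $\psi=(\psi_1,\dots,\psi_d)^T$. The proof of Theorem 3 applies to this window, with $x_{0:m}$ revealed in place of $x_0$. Thus (9) gives

$$E|\psi|^2\le\gamma E\operatorname{tr}P^\circ,\qquad E[(x_n-\tilde x_n)^T\psi]=E\operatorname{tr}P^\circ.\tag{33}$$

The divergence terms are uniformly $o(\varepsilon)$. In Model A, (27) and (i) give $|\operatorname{div}w_i|\le\sqrt{Td}\,\|X\|_F\le C_T\varepsilon K/\delta$. In Model B, (11) and (i) give $|\operatorname{div}w_i|\le\sqrt{Td}\,L^{1/3}|w_i|\le C_T\varepsilon^{4/3}$.

With $\zeta=-\psi/\varepsilon$, the last block of (32) becomes

$$(\hat x_n-x_n)/\varepsilon=\zeta+\Phi_mz_m+o_P(1).\tag{34}$$

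By (28), (31), (33) and $\gamma\to1$, we have $E|\zeta|^2\le\varepsilon^{-2}\operatorname{tr}B_n+o(1)$. By (i) and (ii), $E|\zeta|^4\le C_T$.

**Step 3: proof of (14).** Let $\check x_n$ be the projection of $\hat x_n$ onto the ball of radius $s\varepsilon$ around $\tilde x_n$. Write $\check z=(\check x_n-x_n)/\varepsilon$.

Let $\mathcal G$ be the event that $(\hat x_n-x_n)/\varepsilon$ lies within $2\eta$ of $\zeta$. By (30) and (34), its complement has probability at most $\alpha+o(1)$.

If $|z_n|\le s$, the ball contains $x_n$, so the projection does not increase the error. In every case, $\check x_n$ lies on the segment from $\tilde x_n$ to $\hat x_n$. Hence, on $\mathcal G$,

$$|\check z|^2\le(|\zeta|+2\eta)^2+|z_n|^2\,1\{|z_n|>s\}.$$

Outside $\mathcal G$,

$$|\check z|^2\le(|z_n|+s)^2\le|z_n|^2\,1\{|z_n|>s\}+2s^2+2s|z_n|.$$

Taking expectations yields

$$\varepsilon^{-2}\operatorname{tr}\mathrm{MMSE}_n\le(\|\zeta\|_{L^2}+2\eta)^2+E[|z_n|^2;|z_n|>s]+2s^2\alpha+Cs\sqrt\alpha+o(1).$$

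The sequence was arbitrary, so

$$\Gamma\le C(\eta+\eta^2)+\operatorname{Lim}E[|z_n|^2;|z_n|>s]+2s^2\alpha+Cs\sqrt\alpha.$$

Let $T\to\infty$, then $\eta\to0$, and then $s\to\infty$. This proves (14).

**Step 4: proof of (15).** Now $\tilde x$ is the conditional mean. Put $\Delta=\varepsilon^{-2}\operatorname{tr}(P_n-P^\circ)$. By (33),

$$E|z_n-\zeta|^2\le\varepsilon^{-2}\big(\operatorname{tr}\mathrm{MMSE}_n-(2-\gamma)E\operatorname{tr}P^\circ\big)\le\Gamma+E[\Delta]+o(1).$$

By (31), $\Delta\le\min(p_n,\|\Phi_m\|^2p_m)$. Thus (30) gives, for every $s'>0$,

$$E[\Delta]\le E[p_n;p_n>s']+\eta^2+s'\alpha+o(1).$$

The fourth-moment bound on $\zeta$ and (28) imply

$$\big\|z_n1\{|z_n|>s\}\big\|_{L^2}\le\|z_n-\zeta\|_{L^2}+C_Ts^{-1/2}.$$

Take $\operatorname{Lim}$, and then let $s\to\infty$, $T\to\infty$, $\eta\to0$ and $s'\to\infty$, in this order. The result is (15). ∎

## Appendix D: Proof of Theorem 6

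Steps 1 and 2 concern the normalized, unloaded recursion

$$P\mapsto\big[(FPF^T+\bar Q)^{-1}+H^T\bar R^{-1}H\big]^{-1}.$$

It is increasing in $P$, and loading can only decrease its value. Its contraction properties are classical [23]. Related approximations of schedules for linear systems appear in [24].

**Step 1: the mode $a^\circ$ resets the covariance.** By (16), the smallest singular value of $D\mathcal O$ is at least $c_0$. Along any $\ell$ states sufficiently close to a noise-free trajectory, the linearized observability matrix therefore has smallest singular value at least $c_0/2$.

In the linearized model, least squares followed by propagation then estimates the last state with bounded error covariance, whatever the prior is. The Kalman covariance is no larger. Hence $\ell$ consecutive uses of $a^\circ$ along such states give $P\preceq C_0I$ from any initial value.

In particular, along a noise-free trajectory, the constant schedule $a^\circ$ started from $C_0I$ keeps all traces below a constant $C_1\ge dC_0$.

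**Step 2: periodic resets cost little.** Consider the noise-free trajectory of length $T$ starting at $x$. Let $U_0(x)$ be the minimum of $\sum_{k=1}^T\operatorname{tr}P_k$ over all schedules, with $P_0=0$. Let $U(x)$ be the minimum over schedules whose last $\ell$ modes are $a^\circ$, with $P_0=C_0I$. Then $U\le C_1T$. We claim that, for all sufficiently large $T$,

$$U(x)\le U_0(x)+\tau T\quad\text{for all }x.\tag{35}$$

We may assume $U_0(x)<C_1T$. Let $P_k$ be the covariances of a schedule attaining $U_0(x)$, and let $t_k=\operatorname{tr}P_k$. Fix $\sigma\in(0,1/2)$ and an integer $j$. For large $T$, the pigeonhole principle provides:

- an interval $\{i+1,\dots,i+j\}\subset[1,\sigma T]$ on which the average of $t_k$ is at most $2C_1/\sigma$;
- a time $i'\in[(1-\sigma)T,T-\ell]$ with $t_{i'}\le2C_1/\sigma$.

Keep the schedule for $i<k\le i'$, and use $a^\circ$ elsewhere. Let $P'_k$ be the resulting covariances, started from $C_0I$.

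The measurement update preserves any inequality $\Pi'\preceq(1+\rho)\Pi$, with $\rho\ge0$, between predicted covariances. Since $\operatorname{tr}P_i'\le C_1$ and every predicted covariance is at least $\bar Q$, we have $P'_{i+1}\preceq(1+C_2)P_{i+1}$ for a constant $C_2$.

Suppose that $P'_k\preceq(1+\rho_k)P_k$, and put $\Pi=F_{k+1}P_kF_{k+1}^T+\bar Q$. Since $\bar Q\succeq c\,\Pi/(1+t_k)$,

$$F_{k+1}P_k'F_{k+1}^T+\bar Q\preceq\Pi+\rho_k(\Pi-\bar Q)\preceq\Big[1+\rho_k\Big(1-\frac c{1+t_k}\Big)\Big]\Pi.$$

Thus we may take $\rho_{i+1}=C_2$ and $\rho_{k+1}=\rho_k(1-c/(1+t_k))$. By Jensen's inequality, for $i+j<k\le i'$,

$$\rho_k\le C_2\exp\Big(-\frac{cj}{1+2C_1/\sigma}\Big).$$

Choose $j$ so that the right side is at most $\sigma$. The excess cost of the new schedule has four parts:

- at most $C_1\sigma T$ up to time $i$;
- at most $2C_1C_2j/\sigma$ over the next $j$ steps;
- at most $\sigma C_1T$ over the remaining steps up to $i'$;
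- at most $C_1\sigma T+O(1)$ after $i'$, by Step 1 and the bound on $t_{i'}$.

The total is at most $3C_1\sigma T+O(1)$, where the last term does not depend on $T$ or $x$. Taking $\sigma$ small and then $T$ large proves (35).

**Step 3: the policy.** Divide time into blocks of length $T$, and use $a^\circ$ throughout the first block. At the end of each block, compute the estimate $\tilde x$ of Corollary 5 from the last $\ell$ measurements. In the next block, use a schedule attaining $U(\tilde x)$.

Within that block, use the predictions $f^k(\tilde x)$ as preliminary estimates. Their errors are at most $C_T\varepsilon$ times the sum of the noise norms in the two blocks. Hence $\Omega=0$ for this filter, and Theorem 4 gives $\Gamma=0$ under this policy.

It remains to compare the Riccati costs. Fix a block after the first. Consider the event that all noise vectors in this block and the preceding one, and the next process noise vector, have norm at most $\varepsilon^{-1/2}$. On this event:

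- the true states in the block are within $C_T\sqrt\varepsilon$ of their predictions;
- $\varepsilon^2\lambda_k=o(1)$ uniformly;
- under our policy, the normalized covariance entering the block is at most $C_0I$, by Step 1.

The $T$-step recursion is uniformly continuous in its bounded coefficients and initial value. By monotonicity, the block sum of $\varepsilon^{-2}\operatorname{tr}P_n$ is therefore at most $U(\tilde x)+o(1)$ under our policy. Under any other schedule on the same sample path, it is at least $U_0(\tilde x)-o(1)$, because the entering covariance is positive semidefinite.

The complementary event has probability smaller than every power of $\varepsilon$. Since $P_n\preceq I/\delta$, it contributes $o(1)$ to the expected block sum. Summing over blocks and using (35), we obtain

$$\limsup_{N\to\infty}\ \varepsilon^{-2}\Big(\frac1N\sum_{n=1}^N\operatorname{tr}B_n-\mathrm{CB}_N\Big)\le\tau+o(1).$$

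Together with $\Gamma=0$, this proves (19). ∎
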